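# Characterizing Safe Non-Markov Traces for Off-Policy Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrace converges to the optimal action values under arbitrary behavior policies, but its control guarantee covers only Markov traces. Munos et al. (2016) asked whether the guarantee extends to traces that depend on the trajectory, and proposed one such trace, now called Recursive Retrace. Which non-Markov traces are safe for control? We answer this question by observing that the recency heuristic splits into two different conditions once traces depend on the trajectory. The known forward condition makes the return a convex combination of $n$-step returns. Control depends on its mirror image, the backward condition. For the expected iteration, we prove that: 1) a bounded multistep trace rule is safe at every discount factor if and only if it satisfies the backward condition; 2) Recursive Retrace with annealed $\varepsilon$-greedy targets and exploring behavior converges on every problem if and only if $\gamma(1+\lambda)\le1$; and 3) there is a largest safe rule, computable in constant time per step. We also give a four-state problem on which Recursive Retrace oscillates forever under a fixed behavior policy. This refutes a published affirmative answer to the question.

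## 1 Introduction

Off-policy reinforcement learning (RL) estimates the value of one policy from experience generated by another. Multistep methods do this by weighting future temporal-difference (TD) errors with a *trace*. Importance sampling gives unbiased traces, but their variance can be enormous. Retrace (Munos et al., 2016) therefore clips every importance-sampling ratio at $1$. Its traces are *Markov*: each factor depends on a single state-action pair. Such a clipped trace can never recover after it becomes small.

Munos et al. (2016) suggested clipping the running product instead, so that a large ratio can make up for an earlier small one. Their policy-evaluation theorem covers this method, but their control theorem does not. The second of their two open questions asks to relax the Markov assumption in the control case so as to admit it. Daley et al. (2023, Theorem 5.3) announced an affirmative answer for a broad class of traces, including their own Recency-Bounded Importance Sampling (RBIS). To our knowledge, that is the strongest statement in the literature. We show that it is false.

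Our starting point is an idea of Daley et al. (2024). They showed that the differences between consecutive TD-error weights are the weights of the $n$-step returns inside an estimator. The recency heuristic, which says that credit should not grow with delay, is therefore a positivity property of the operator. For trajectory-dependent weights, there are two ways to lengthen a delay: move the TD error later, or move the credited action earlier. Differencing in the first direction shows how value errors propagate. We show that differencing in the second shows how Bellman residuals propagate, and that positivity in this direction decides whether control is safe.

Sufficiency then follows from the monotonicity argument used for modified policy iteration (Puterman & Shin, 1978) and by Munos et al. (2016). Most of our work goes into necessity. We prove that a violation of any size, on a single sequence of ratios, can be amplified into a permanent oscillation. Cycling is known for asynchronous policy iteration (Williams & Baird, 1993), and our oscillator is similar in spirit. Here, however, all values are updated simultaneously, and the run starts from the pessimistic initialization under which Markov traces always converge.

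## 2 Background

Consider a finite Markov decision process (MDP) with transition probabilities $p$, rewards $r$, and discount factor $\gamma\in(0,1)$. Action sets may depend on the state. We write $x=(s,a)$ and $X_t=(S_t,A_t)$. Norms are maximum norms, and vector inequalities hold componentwise. For a policy $\pi$, define

$$(\pi q)(s)=\sum_a\pi(a|s)q(s,a),\qquad (P_\pi q)(x)=\sum_s p(s|x)(\pi q)(s),\qquad T_\pi q=r+\gamma P_\pi q .$$

The fixed points of $T_\pi$ and $T=\max_\pi T_\pi$ are $q_\pi$ and $q_*$.

**Off-Policy Traces.** Let $\mu$ be the behavior policy, $\rho_t=\pi(A_t|S_t)/\mu(A_t|S_t)$, and $\Pi_t=\rho_1\cdots\rho_t$, with $\Pi_0=1$. A trace assigns a weight $\beta_t=\beta(X_{0:t})\ge0$ to each partial trajectory, with $\beta_0=1$. Writing $\delta=T_\pi q-q$ for the Bellman residual, or expected TD error, the corresponding operator is

$$(Mq)(x)=q(x)+\sum_{t\ge0}\gamma^t\,\mathbb E_\mu\big[\beta_t\,\delta(X_t)\mid X_0=x\big].\tag{1}$$

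A *trace rule* sets $\beta_t=f_t(\rho_1,\dots,\rho_t)$ for fixed functions $f_t$ on $[0,\infty)^t$. Its on-policy weights, and their discounted sum, are

$$h_t=f_t(1,\dots,1),\qquad H=\sum_{t\ge0}\gamma^th_t .$$

We call a rule *admissible* if $0\le f_t\le\min(1,\Pi_t)$, each $f_t$ is continuous at $(1,\dots,1)$, and $h_t>0$ for some $t\ge1$. The following rules are admissible for $\lambda\in(0,1]$, and all have $H=1/(1-\gamma\lambda)$.

| Rule | $\beta_t$ |
|---|---|
| Retrace (Munos et al., 2016) | $\lambda\beta_{t-1}\min(1,\rho_t)$ |
| Recursive Retrace (Munos et al., 2016) | $\lambda\min(1,\beta_{t-1}\rho_t)$ |
| RBIS (Daley et al., 2023) | $\min(\lambda^t,\beta_{t-1}\rho_t)$ |
| Truncated importance sampling (Ionides, 2008) | $\lambda^t\min(1,\Pi_t)$ |

**The Control Iteration.** Control iterates $q_{k+1}=M_kq_k$, where $M_k$ uses a target policy $\pi_k$ and an arbitrary behavior policy $\mu_k$. We write $\delta_k=T_{\pi_k}q_k-q_k$. Munos et al. (2016, Theorem 2) assume:

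- **(C1)** Pessimistic initialization: $T_{\pi_0}q_0\ge q_0$.
- **(C2)** Increasingly greedy targets: $P_{\pi_{k+1}}q_{k+1}\ge P_{\pi_k}q_{k+1}$.
- **(C3)** Greediness in the limit: $T_{\pi_k}q_k\ge Tq_k-\xi_k\|q_k\|\mathbf 1$, with $\xi_k\to0$.

For Markov traces, meaning $\beta_t=c(X_1)\cdots c(X_t)$ with $0\le c(X_i)\le\rho_i$, they prove that $q_k\to q_*$ and

$$\|q_{k+1}-q_*\|\le\gamma\|q_k-q_*\|+\xi_k\|q_k\|.\tag{2}$$

We call a rule *safe at* $\gamma$ if (C1)–(C3) imply $q_k\to q_*$ for every finite MDP with that discount factor and every sequence of behavior policies. The open question asks whether Recursive Retrace is safe.

The *standard initialization* $q_0\equiv-\|r\|/(1-\gamma)$ satisfies (C1). An $\varepsilon$-greedy policy spreads mass $\varepsilon$ evenly over all actions and mass $1-\varepsilon$ evenly over the maximizing actions. A *schedule* is a nonincreasing sequence $\varepsilon_k\to0$ in $[0,1]$. For any schedule, $\varepsilon_k$-greedy targets satisfy (C2) and (C3), with $\xi_k=2\varepsilon_k$.

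**State Values.** For a trace rule, Eq. (1) can be rewritten as

$$\begin{aligned}q_{k+1}(x)&=r(x)+\gamma\sum_sp(s|x)\,v_{k+1}(s),\\ v_{k+1}(s)&=(\pi_kq_k)(s)+\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_{\mu_k}\big[\beta_t\,\delta_k(X_t)\mid S_1=s\big].\end{aligned}\tag{3}$$

It is therefore enough to track one number per state.

## 3 Separating Two Recency Heuristics

Suppose $\beta_t\le\Pi_t$. On a trajectory generated by $\pi$, define

$$w_{i,t}=\frac{\beta(X_{i:t})}{\rho_{i+1}\cdots\rho_t},$$

and set $w_{i,t}=0$ if $\mu$ gives probability zero to one of the actions $A_{i+1},\dots,A_t$. This is the effective credit that the pair at time $i$ receives from the TD error at time $t$.

**Definition 1 (Forward Recency Heuristic).** A trace satisfies the forward heuristic if $\beta(X_{0:t})\le\beta(X_{0:t-1})\,\rho_t$ on every trajectory, for all $t\ge1$. In that case, $w_{0,t}\le w_{0,t-1}$.

**Definition 2 (Backward Recency Heuristic).** A trace satisfies the backward heuristic if $\beta(X_{0:t})\le\rho_1\,\beta(X_{1:t})$ on every trajectory, for all $t\ge1$. In that case, $w_{0,t}\le w_{1,t}$.

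Either condition implies $\beta_t\le\Pi_t$ by induction. The first says that a given action learns no more from a later TD error than from an earlier one. It is the condition of Munos et al. (2016) and Daley et al. (2023), which Daley et al. (2024) identified as the off-policy recency heuristic. It lets us read the return as bootstrapping at a random stopping time (cf. van Nunen & Wessels, 1976; Yu et al., 2018).

The second says that a given TD error credits an older action no more than a newer one. If $w_{i,t}$ depends only on $t-i$, the two conditions coincide. Markov traces satisfy both. In general, they govern different quantities.

**Proposition 1.** *If $\beta_t\le\Pi_t$ for all $t$, then*

$$(Mq-q_\pi)(x)=\sum_{t\ge1}\gamma^t\,\mathbb E_\pi\big[(w_{0,t-1}-w_{0,t})\,(q-q_\pi)(X_t)\mid X_0=x\big],\tag{4}$$

$$(T_\pi Mq-Mq)(x)=\sum_{t\ge1}\gamma^t\,\mathbb E_\pi\big[(w_{1,t}-w_{0,t})\,(T_\pi q-q)(X_t)\mid X_0=x\big].\tag{5}$$

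*Proof.* See Appendix A.1.

Eq. (4) is the known decomposition into $n$-step returns. Under the forward heuristic its weights are nonnegative, which gives contraction for policy evaluation. Eq. (5) is its counterpart for residuals. Under the backward heuristic its weights are nonnegative, so a pessimistic value function stays pessimistic.

The last three rules in the table violate the backward heuristic for every $\lambda\in(0,1]$. At $(\rho_1,\rho_2)=(\lambda/2,\,2/\lambda^2)$, each has $f_2(\rho_1,\rho_2)\ge\lambda^2$ but $\rho_1f_1(\rho_2)=\lambda^2/2$.

## 4 Is the Forward Heuristic Enough for Control?

One might expect a temporary loss of pessimism to be harmless, since each $M_k$ is still a contraction. The next example shows that a single such update can do permanent damage. We state it with costs, writing $J_k=-q_k$ and $D_k=-v_k$, so that greedy actions minimize $J_k$.

**Counterexample 1.** Let $\gamma=0.9$ and $\lambda=1$. Consider the following MDP, behavior policy, and initialization. The terminal state has cost and value zero.

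| State | Action | Cost | Next state | $\mu$ | $J_0$ |
|---|---|---|---|---|---|
| $s_0$ | stay | 1 | $s_0$ | $1-\nu$ | 10 |
| $s_0$ | go | 0 | $s_1$ or $y$, equally likely | $\nu$ | 10 |
| $s_1$ | stay | 1 | $s_1$ | $1-\nu$ | 10 |
| $s_1$ | go | 0 | $s_0$ | $\nu$ | 10 |
| $y$ | next | 0 | $z$ | 3/4 | 18 |
| $y$ | exit | 5 | terminal | 1/4 | 5 |
| $z$ | left | 0 | terminal | 1/3 | 40 |
| $z$ | right | 0 | terminal | 2/3 | 0 |

Let $\pi_0$ be uniform and let $\pi_k$ be greedy for $k\ge1$. Then (C1)–(C3) hold. For every sufficiently small $\nu\ge0$, Recursive Retrace does not converge, and its greedy policy is suboptimal at every $k\ge2$.

*Proof.* See Appendix A.2.

For $\nu=0$, the run begins as follows.

| $k$ | $D_k(s_0)$ | $D_k(s_1)$ | $D_k(y)$ | $D_k(z)$ | Greedy at $s_0,s_1$ |
|---|---|---|---|---|---|
| 1 | 10 | 10 | 2.5 | 20/3 | go, go |
| 2 | 5.625 | 9 | 5 | 0 | stay, go |
| 3 | 10 | 5.0625 | 0 | 0 | go, stay |
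| 4 | 2.278125 | 10 | 0 | 0 | stay, go |

On the path (next, left), the trace recovers from $2/3$ to $1$ and violates the backward heuristic. The estimate at $y$ falls too far and then rebounds. The rebound makes *stay* look best at $s_0$, whose multistep return then accumulates the cost of staying forever. This makes *stay* look best at $s_1$, and the two states pass the mistake back and forth.

Recursive Retrace satisfies the forward heuristic. Theorem 5.3 of Daley et al. (2023) asserts that this heuristic and (C3) imply convergence from any initialization, so the example contradicts it. The gap appears to be in the lower bound on the error, which uses a matrix built from an optimal policy. The traces obey the heuristic for the ratios of $\pi_k$, and this does not make that matrix nonnegative. Their policy-evaluation theorem is unaffected.

From $k=1$ onward, the run coincides with ordinary Retrace started at $q_1$. Hence (C1) cannot be dropped even for Markov traces.

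## 5 The Backward Heuristic Characterizes Safe Traces

We first show that the backward heuristic can replace the Markov assumption at no cost in the rate. This result allows arbitrary dependence on the trajectory and on $k$.

**Proposition 2.** *Suppose (C1)–(C3) hold and the trace at every iteration satisfies the backward heuristic. Then $q_k\le q_{k+1}\le q_*$, Eq. (2) holds, and $q_k\to q_*$, for arbitrary behavior policies.*

*Proof.* See Appendix A.3.

In policy evaluation, a mild violation of the recency heuristic can be tolerated (Daley et al., 2024). In control, the size of the violation does not matter.

**Proposition 3.** *Suppose an admissible rule violates the backward heuristic and $\gamma H>1$. Fix any schedule with $\varepsilon_1>0$. Then there are a finite MDP and full-support behavior policies $\mu_k$, constant for all large $k$, such that the iteration with $\varepsilon_k$-greedy targets and the standard initialization does not converge. Moreover, for all large $k$, every greedy policy for $q_k$ is suboptimal.*

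*Proof.* See Appendix A.4.

The construction has three parts. A *source* turns the violation into a small, temporary drop in one state's value. An *amplifier* multiplies the drop by nearly $\gamma H$ at each of a chain of states. The enlarged drop then starts an *oscillator* like the one in Counterexample 1.

Every admissible rule has $\gamma H>1$ for $\gamma$ close to $1$. Together, the two propositions give our main result.

**Theorem 1.** *An admissible rule is safe at every $\gamma\in(0,1)$ if and only if*

$$f_t(\rho_1,\dots,\rho_t)\le\rho_1\,f_{t-1}(\rho_2,\dots,\rho_t)\quad\text{for all }t\ge1\text{ and }\rho_1,\dots,\rho_t\ge0 .$$

In particular, Recursive Retrace, RBIS, and truncated importance sampling are unsafe whenever $\gamma(1+\lambda)>1$.

## 6 When Does Recursive Retrace Converge?

Proposition 3 leaves two ways out: short traces and exactly greedy targets. For Recursive Retrace and RBIS, both work.

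**Proposition 4.** *Fix $\gamma\in(0,1)$, $\lambda\in(0,1]$, and a schedule. Run Recursive Retrace or RBIS with $\varepsilon_k$-greedy targets and the standard initialization. Then $q_k\to q_*$ for every finite MDP and every behavior sequence with $\inf_{k,s,a}\mu_k(a|s)>0$ if and only if*

$$\varepsilon_1=0\qquad\text{or}\qquad\gamma(1+\lambda)\le1 .$$

*Proof.* See Appendix A.5.

Both options are restrictive. At $\gamma=0.99$, the second requires $\lambda\le1/99$. The first cuts the trace at every nongreedy action, which is what increasingly greedy targets were introduced to avoid. It also relies on $\pi_0$ being greedy, which is automatic for a constant $q_0$ but fails in Counterexample 1.

## 7 The Largest Safe Traces

Recursive Retrace was meant to preserve as much credit as possible while keeping $\beta_t\le1$. Our characterization determines how much can be preserved safely. Starting from $f^{\rm B}_0=f^{\rm FB}_0=1$, define

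$$f^{\rm B}_t=\min\big(f^{\rm B}_{t-1},\,\Pi_t\big),\qquad f^{\rm FB}_t=\min\big(f^{\rm B}_t,\,f^{\rm FB}_{t-1}\rho_t\big).$$

The second rule is Recursive Retrace at $\lambda=1$, with its cap replaced by the running minimum of the importance weights.

**Proposition 5.** *Among admissible rules that are safe at every $\gamma$, the pointwise largest is $f^{\rm B}$. Among those that also satisfy the forward heuristic, it is $f^{\rm FB}$. For $\lambda\in(0,1]$, the rules $\lambda^tf^{\rm B}_t$ and $\lambda^tf^{\rm FB}_t$ satisfy Eq. (2) under (C1)–(C3) and are never smaller than Retrace.*

*Proof.* See Appendix A.6.

For the ratios $(2,\frac14,2)$ and $\lambda=1$, Retrace gives the traces $(1,\frac14,\frac14)$, while $f^{\rm FB}$ gives $(1,\frac14,\frac12)$. A safe trace can therefore recover after a cut, as Munos et al. (2016) had hoped. The rule $f^{\rm B}$ gives $(1,\frac12,\frac12)$, which violates the forward heuristic. That heuristic is thus neither necessary nor sufficient for safety.

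## 8 Conclusion

The control guarantee of Retrace extends to non-Markov traces that satisfy the backward recency heuristic. Among admissible rules, no others are safe at every discount factor. The trace proposed by Munos et al. (2016) fails this test, so their question has a negative answer for that trace. Changing its cap restores the full guarantee.

Our results concern the expected iteration, which is the setting in which the Markov assumption was introduced and later claimed to be unnecessary. We have not analyzed sample-based updates with decreasing step sizes. The construction in Proposition 3 also changes the behavior policy finitely many times, and we do not know whether its whole parameter range can be reached with one fixed policy, as in Counterexample 1.

## References

- B. Daley, M. White, C. Amato, and M. C. Machado. Trajectory-aware eligibility traces for off-policy reinforcement learning. *ICML*, 2023. arXiv:2301.11321.
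- B. Daley, M. C. Machado, and M. White. Demystifying the recency heuristic in temporal-difference learning. *Reinforcement Learning Conference*, 2024. arXiv:2406.12284.
- E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17(2), 2008.
- R. Munos, T. Stepleton, A. Harutyunyan, and M. G. Bellemare. Safe and efficient off-policy reinforcement learning. *NeurIPS*, 2016. arXiv:1606.02647.
- M. L. Puterman and M. C. Shin. Modified policy iteration algorithms for discounted Markov decision problems. *Management Science*, 24(11), 1978.
- J. A. E. E. van Nunen and J. Wessels. The generation of successive approximation methods for Markov decision processes by using stopping times. Memorandum COSOR 76-22, Technische Hogeschool Eindhoven, 1976.
- R. J. Williams and L. C. Baird. Analysis of some incremental variants of policy iteration. Technical Report NU-CCS-93-11, Northeastern University, 1993.
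- H. Yu, A. R. Mahmood, and R. S. Sutton. On generalized Bellman equations and temporal-difference learning. *JMLR*, 19, 2018.

## A Proofs

### A.1 Proof of Proposition 1

Let $d=Mq-q$. Changing measure in Eq. (1) gives

$$d(x)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi[w_{0,t}\,\delta(X_t)\mid X_0=x].$$

The series converges absolutely because $0\le w_{0,t}\le1$.

Substitute $\delta=(\gamma P_\pi-I)(q-q_\pi)$ and collect the coefficient of $(q-q_\pi)(X_t)$. In $Mq-q_\pi=(q-q_\pi)+d$, the $t=0$ term cancels, leaving Eq. (4).

By the Markov property,

$$(\gamma P_\pi d)(x)=\sum_{t\ge1}\gamma^t\,\mathbb E_\pi[w_{1,t}\,\delta(X_t)\mid X_0=x].$$

Since $T_\pi Mq-Mq=\delta+\gamma P_\pi d-d$, Eq. (5) follows. ∎

### A.2 Proof of Counterexample 1

We have $(\pi_0J_0)(y)=11.5$ and $(\pi_0J_0)(z)=20$. In the order of the table, the one-step cost backups are $10,\ 9.675,\ 10,\ 9,\ 18,\ 5,\ 0,\ 0$. None exceeds $J_0$, so (C1) holds. Conditions (C2) and (C3) hold because the later targets are greedy.

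**The states $y$ and $z$.** Their values do not depend on $\nu$. The only nonzero initial residual here is $\delta_0(z,\text{left})=40$. The ratios of *next* and *left* are $2/3$ and $3/2$. Eq. (3) gives

$$D_1(z)=20-\tfrac13\cdot40=\tfrac{20}3,\qquad D_1(y)=11.5-0.9\cdot\tfrac34\cdot\tfrac13\cdot40=2.5 .$$

Then $J_1(y,\text{next})=6>5$, so $D_2(y)=5$. Both action values at $z$ are zero from $k=1$ onward. Hence $D_k(z)=0$ for $k\ge2$ and $D_k(y)=0$ for $k\ge3$.

**The first iterations at $s_0$ and $s_1$.** Take $\nu=0$. The initial residual of *stay* is zero, so $D_1(s_0)=D_1(s_1)=10$. At $k=1$, the (stay, go) costs are $(10,\,5.625)$ at $s_0$ and $(10,\,9)$ at $s_1$. At $k=2$, they are $(6.0625,\,6.3)$ and $(9.1,\,5.0625)$.

These comparisons are strict. A path of length $t$ from these states contains *go* with probability at most $t\nu$, so the updates are continuous at $\nu=0$. The same greedy actions are therefore chosen for all sufficiently small $\nu$, and we may assume $\nu\le0.01$.

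**The cycle.** Under a deterministic target, the trace is $1$ until a nongreedy action is taken and $0$ afterward. The tie at $z$ is irrelevant because its residuals vanish. Eq. (3) becomes

$$D_{k+1}(s)=\begin{cases}\dfrac{10+9\nu D_k(s)}{1+9\nu}&\text{if stay is greedy},\\[2mm](1-\nu)J_k(s,\text{go})+\nu J_{k+1}(s,\text{go})&\text{if go is greedy}.\end{cases}$$

The first expression lies in $[9,10]$ whenever $D_k(s)\in[0,10]$. Thus $(D_3(s_0),D_3(s_1))$ lies in $[9,10]\times[0,6]$.

In this box, *stay* is greedy at $s_1$ because $6.4<8.1$, and *go* is greedy at $s_0$ because $2.7<9.1$. The next iterate lies in $[0,3]\times[9,10]$. There, *stay* is greedy at $s_0$ because $3.7<4.05$, and *go* is greedy at $s_1$ because $2.7<9.1$. The next iterate returns to the first box.

The run alternates between two disjoint closed boxes. Staying forever costs $10$, whereas the optimal cost is $0$, so each of these greedy policies is suboptimal. ∎

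### A.3 Proof of Proposition 2

By (C1), $\delta_0\ge0$. If $\delta_k\ge0$, then (C2), Eq. (5), and the backward heuristic give

$$\delta_{k+1}\ge T_{\pi_k}q_{k+1}-q_{k+1}\ge0 .$$

All residuals are therefore nonnegative, which implies $q_k\le q_{\pi_k}\le q_*$. Keeping only the $t=0$ term of Eq. (1) gives $q_{k+1}\ge T_{\pi_k}q_k\ge q_k$. By (C3),

$$0\le q_*-q_{k+1}\le Tq_*-Tq_k+\xi_k\|q_k\|\mathbf 1,$$

which proves Eq. (2). The iterates lie between $q_0$ and $q_*$, so $\xi_k\|q_k\|\to0$ and $q_k\to q_*$. ∎

### A.4 Proof of Proposition 3

We build an MDP with nonnegative rewards and a zero-reward absorbing terminal state, and start from $q_0=0$. If $R$ is the largest reward, subtracting $R$ from all rewards and $R/(1-\gamma)$ from all values gives the standard initialization. This changes neither the residuals nor the policies. "Iteration $k$" means the update from $q_k$ to $q_{k+1}$.

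**Step 1: Blocking traces.** In an *ideal* iteration, each state is declared *open* or *blocked*. We delete from the sum in Eq. (3) every path $S_1,\dots,S_t$ that meets a blocked state. At a blocked state, the update is then

$$v_{k+1}(s)=(1-\varepsilon_k)\max_aq_k(s,a)+\varepsilon_k\operatorname{mean}_aq_k(s,a),\tag{6}$$

which is nonexpansive in $q_k$.

A *real* iteration can imitate this. Replace every action by $N\ge2$ identical copies. At an open state, divide each action's behavior probability evenly among its copies. At a blocked state, give probability $1-1/N$ to one favored copy and spread the remainder over all other choices.

By Eq. (3), copies always have equal values. The target policy is therefore the original $\varepsilon_k$-greedy policy divided evenly among copies. Paths that avoid blocked states keep their ratios and total probabilities.

Classify the other paths of length $t$ by the action at their first blocked state. Those taking an unfavored copy have $\mu_k$-probability at most $1/N$, and $\beta_t\le1$. Those taking the favored copy have $\pi_k$-probability at most $1/N$, and $\beta_t\le\Pi_t$. Applied to the same $q_k$, the real and ideal updates thus differ by at most

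$$\frac{2\|\delta_k\|}{N(1-\gamma)}.\tag{7}$$

Steps 2–5 analyze an ideal run. Step 6 passes to the real one.

**Step 2: The source.** By admissibility, a violation of the backward heuristic has length $\tau\ge2$ and positive ratios. Thus

$$w:=\frac{f_\tau(\rho_1,\dots,\rho_\tau)}{\rho_1\cdots\rho_\tau}\;>\;w':=\frac{f_{\tau-1}(\rho_2,\dots,\rho_\tau)}{\rho_2\cdots\rho_\tau}.$$

Choose an integer $m\ge2$ with $\theta:=\varepsilon_1/m<\min_j\rho_j$. Put $K=\gamma^\tau\theta^{\tau-1}$. Choose $\zeta>0$ such that $r_1:=Kw'+\tau\zeta<Kw$, and set $r_2=\dots=r_\tau=\zeta$.

For $1\le j\le\tau$, state $y_j$ has an action *next*, which leads to $y_{j+1}$ with reward $0$. It also has $m-1$ exit actions, which terminate with reward $r_j$. State $y_{\tau+1}$ has one action, which terminates with reward $1$. These states and the terminal state are always blocked, except that $y_1,\dots,y_\tau$ are open at iteration $1$. There we set $\mu_1(\text{next}|y_j)=\theta/\rho_j$ and divide the rest among the exits.

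Iteration $0$ gives $q_1=r$. Hence *next* is strictly nongreedy at $y_j$, with target probability $\theta$ and ratio $\rho_j$. Its residual is $\gamma(1-\theta)\zeta$ for $j<\tau$ and $\gamma$ for $j=\tau$. All other residuals in the source vanish. Eqs. (3) and (1) give

$$v_2(y_1)\ge(1-\theta)r_1+\theta Kw>r_1,\qquad q_2(y_1,\text{next})\le(\tau-1)\zeta+Kw'<r_1 .$$

By Eq. (6), $v_3(y_1)\le r_1$.

Define $\phi_k=v_k(y_1)$ for $k\ge1$ and $\phi_k=0$ for $k\le0$. This sequence is nonnegative and bounded, with $\phi_1=0$ and $\phi_2>\phi_3$. Let $U=\sup_k\phi_k$.

**Step 3: The remaining states.** Choose $\eta\in(0,1)$ such that $\kappa:=(1-\eta)\gamma H>1$, and put $\sigma=\min(1,\kappa-1)/4$. Define

$$\alpha_i=\gamma^i(U-\phi_2),\qquad g_i=\kappa^i(\phi_2-\phi_3),\qquad \ell_i=(1-\gamma)\alpha_i+(1-\eta)\gamma g_{i-1}.$$

Fix $L\ge1$ with $\gamma^LU\le\sigma/2$ and $\gamma\eta g_L\ge3$. None of these constants depends on the integer $n\ge2$ introduced next.

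- *Delay.* Multiply the source rewards by $\gamma^{-n}$. Attach a chain of $n$ single-action, zero-reward states leading to $y_1$, all permanently blocked. Its first state, $u_0$, has $v_k(u_0)=\phi_{k-n}$.
- *Amplifier.* For $1\le i\le L$, state $u_i$ has a self-loop *stay* of cost $\ell_i$ and a zero-cost action *go* leading to $u_{i-1}$. It is open only at iteration $n+i+2$.
- *Oscillator.* States $s_0$ and $s_1$ each have a self-loop *stay* of cost $1$ and a zero-cost action *go*. From $s_1$, *go* leads to $s_0$. From $s_0$, it leads to $u_L$ with probability $\eta$ and to $s_1$ otherwise. Both states are open exactly at iterations $k\ge k^*:=n+L+3$.

At open amplifier and oscillator states, the behavior policy takes *go* with probability $1/n$.

To turn costs into nonnegative rewards, fix $W\ge U$ such that $(1-\gamma)W$ exceeds every cost. Give each amplifier or oscillator action the reward $(1-\gamma)W-\text{cost}$, and add $\gamma(W-U)$ to the reward of *go* at $u_1$. On these states, put $J_k=W-q_k$ and $D_k=W-v_k$. Also put $D_k(u_0)=U-v_k(u_0)$. Then, for $k\ge1$,

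$$J_k(x)=\text{cost}(x)+\gamma\sum_sp(s|x)D_k(s).$$

**Step 4: The update at an open state.** Suppose an open amplifier or oscillator state $s$ has a unique greedy action. We claim that its ideal update is

$$D_{k+1}(s)=o(1)+\begin{cases}J_k(s,\text{go})&\text{if go is greedy},\\ D_k(s)+H\big(J_k(s,\text{stay})-D_k(s)\big)&\text{if stay is greedy}.\end{cases}\tag{8}$$

Here $o(1)\to0$ as $n\to\infty$, uniformly over $k\ge n$, provided that $q_k$ and $v_k$ at the open states and their successors stay within a fixed bound. That bound also controls the relevant residuals, since

$$\delta_k(x)=\gamma\sum_{s'}p(s'|x)\big[(\pi_kq_k)(s')-v_k(s')\big].$$

Because $\varepsilon_k\le\varepsilon_n$, the term $(\pi_kq_k)(s)$ is the greedy value up to $o(1)$. Paths of length $t$ that contain *go* have behavior probability at most $t/n$, so their total contribution is $o(1)$. The remaining path has weight

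$$(1-1/n)^tf_t(\rho,\dots,\rho),\qquad\rho=\frac{\pi_k(\text{stay}|s)}{1-1/n}.$$

If *go* is greedy, this weight is at most $(\varepsilon_k/2)^t$. If *stay* is greedy, it tends to $h_t$, and $\delta_k(s,\text{stay})=\gamma[D_k(s)-J_k(s,\text{stay})]+o(1)$. Dominated convergence in Eq. (3) proves Eq. (8).

**Step 5: Amplification.** For $k\le n+1$, the input $D_k(u_0)$ equals $U$ and the amplifier and oscillator are blocked. Their updates do not depend on $n$. By Eq. (6), their values remain bounded and follow value iteration up to errors $O(\varepsilon_k)$. Their values at time $n$ therefore converge, as $n\to\infty$, to the fixed point of value iteration with input $U$. At $u_i$, this fixed point is

$$G_i=\min\big(\gamma G_{i-1},\ \ell_i/(1-\gamma)\big),\qquad G_0=U.$$

By induction, $\alpha_i\le G_i\le\gamma^iU$.

We claim that $\bar D_j(u_i):=\lim_{n\to\infty}D_{n+j}(u_i)$ exists for all $j\ge0$ and satisfies

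$$\bar D_j(u_i)\ \begin{cases}=G_i&j\le i+1,\\=\alpha_i&j=i+2,\\=\alpha_i+g_i&j=i+3,\\\in[0,\gamma^iU]&j>i+3.\end{cases}\tag{9}$$

For $i=0$, this follows from $\bar D_j(u_0)=U-\phi_j$. Assume it for $i-1$. When $j\ne i+2$, state $u_i$ is blocked, and

$$\bar D_{j+1}(u_i)=\min\big(\gamma\bar D_j(u_{i-1}),\ \ell_i+\gamma\bar D_j(u_i)\big).$$

This keeps the value at $G_i$ through time $i+1$. It gives $\alpha_i$ at time $i+2$, because $\ell_i+\gamma G_i\ge\alpha_i$. At that time, the limiting cost of *go* is $\alpha_i+\gamma g_{i-1}$, and that of *stay* is $\alpha_i+(1-\eta)\gamma g_{i-1}$. So *stay* is strictly greedy, and Eq. (8) gives $\alpha_i+\kappa g_{i-1}=\alpha_i+g_i$. Afterward, the minimum lies in $[0,\gamma^iU]$. This proves Eq. (9).

The convergence is uniform in $j$. Indeed, for $j\ge L+3$ the amplifier is blocked and $D_{n+j}(u_0)$ equals its limit exactly. The maximum deviation over the amplifier thus satisfies $\Delta_{j+1}\le\gamma\Delta_j+O(\varepsilon_n)$. In particular, the amplifier's values are bounded independently of $n$.

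By Eq. (9), $\bar D_j(u_L)\in[0,\sigma/2]$ for $j\ne L+3$, and $\gamma\eta\bar D_{L+3}(u_L)\ge3$. Value iteration on the oscillator preserves $[0,\sigma/2]^2$ when its input lies in $[0,\sigma/2]$. Its fixed point, and its limiting values through time $L+3$, therefore lie in this square.

**Step 6: Passing to the real run.** Fix a large $n$ and let $N\to\infty$. Before iteration $k^*$, each ideal update is continuous at the ideal iterate. At blocked states this follows from Eq. (6). At open states, the residuals are continuous and the greedy comparisons are strict. The only exception is among the exits of a source state, which are exactly tied in both runs. By Eq. (7), the real iterates through $k^*$ converge to the ideal ones.

The states outside the oscillator never lead into it, and they are blocked from $k^*$ onward. On these states, Eqs. (6) and (7) bound the deviation between the two runs by

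$$\Delta_{k+1}\le\gamma\Delta_k+C_n(1+\Delta_k)/N,$$

where $C_n$ is independent of $k$ and $N$. This deviation therefore tends to zero uniformly in $k$.

Choosing first $n$ and then $N$ large enough, we obtain a real run with three properties:

1. $|D_{k^*}(s_0)|\le\sigma$, $|D_{k^*}(s_1)|\le\sigma$, and $\gamma\eta D_{k^*}(u_L)\ge2$.
2. $|D_k(u_L)|\le\sigma$ for all $k>k^*$.
3. If $k\ge k^*$ and both oscillator values lie in $[-1,H+1]$, then Eq. (8) holds there with error at most $(1-\gamma)\sigma$.

For the third property, the choice of $n$ controls the error from Step 4, and the choice of $N$ controls Eq. (7). The behavior policies have full support and are constant from $k^*$ onward.

**Step 7: Oscillation.** In the oscillator, the *stay* branch of Eq. (8) equals $H+bD_k(s)$, where $b=1-(1-\gamma)H$. Since $1\le H\le1/(1-\gamma)$, we have $0\le b\le\gamma$. Call a state *low* if $|D_k(s)|\le\sigma$ and *high* if $|D_k(s)-H|\le\sigma$.

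At $k^*$, *stay* is greedy at $s_0$ because $1+\sigma<2-\sigma$, and *go* is greedy at $s_1$ because $\sigma<1-\sigma$. By property 3, $s_0$ becomes high and $s_1$ remains low.

Now let $k>k^*$, with $s$ low and the other state $s'$ high. By property 2,

$$J_k(s,\text{stay})\le1+\sigma<\kappa-\sigma\le J_k(s,\text{go}),\qquad |J_k(s',\text{go})|\le\gamma\sigma<1\le J_k(s',\text{stay}).$$

By property 3, $s$ becomes high and $s'$ becomes low. The states exchange roles forever, and $q_k(s_0,\text{stay})$ changes by at least $\gamma(H-2\sigma)>0$ at each iteration.

Every greedy policy stays forever at the low state, at cost $1/(1-\gamma)>1$. Always choosing *go* costs at most $\gamma^LU<1$, because the source rewards are nonnegative. Every such greedy policy is therefore suboptimal. ∎

### A.5 Proof of Proposition 4

If $\varepsilon_1>0$ and $\gamma(1+\lambda)>1$, then $\gamma H>1$ and Proposition 3 applies. Its construction uses finitely many full-support behavior policies, so their probabilities are bounded below. It remains to prove convergence in the other two cases.

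**Case $\varepsilon_1=0$.** Every target is exactly greedy, including $\pi_0$ because $q_0$ is constant. Both recursions are nondecreasing in $\beta_{t-1}$, and the cap in RBIS is nonincreasing in $t$. Since $\beta_1\le1$, induction gives

$$f_t(\rho_1,\dots,\rho_t)\le\mathbb 1\{\rho_1>0\}\,f_{t-1}(\rho_2,\dots,\rho_t).$$

Suppose $\delta_k\ge0$, and put $d=q_{k+1}-q_k\ge0$. Let $\bar d(s)$ be the maximum of $d(s,a)$ over the support of $\pi_k(\cdot|s)$. Conditioning on $X_1$ in Eq. (1) gives

$$d(x)\le\delta_k(x)+\gamma\sum_sp(s|x)\,\bar d(s).$$

Every action in that support maximizes $q_k$, so $\max_aq_{k+1}(s,a)\ge\max_aq_k(s,a)+\bar d(s)$. Hence

$$Tq_{k+1}\ge Tq_k+d-\delta_k=q_{k+1}.$$

By induction, all residuals are nonnegative. The rest of the proof in Appendix A.3 applies.

**Case $\gamma(1+\lambda)\le1$.** Let $m=\inf_{k,s,a}\mu_k(a|s)$ and $e_k=q_*-q_k$. Let $E_k$ and $F_k$ be the norms of the positive and negative parts of $e_k$. Put $g(s)=\max_aq_*(s,a)-(\pi_kq_k)(s)$. Substituting $\delta_k(x)=e_k(x)-\gamma\sum_sp(s|x)g(s)$ into Eq. (1) gives

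$$e_{k+1}(x)=\sum_{t\ge1}\gamma^t\,\mathbb E_{\mu_k}\big[\beta_{t-1}g(S_t)-\beta_te_k(X_t)\mid X_0=x\big].\tag{10}$$

We have $g\ge\pi_ke_k$, and both rules satisfy the forward heuristic. Therefore

$$e_{k+1}(x)\ge\sum_{t\ge1}\gamma^t\,\mathbb E_{\pi_k}\big[(w_{0,t-1}-w_{0,t})\,e_k(X_t)\mid X_0=x\big]\ge-\gamma F_k,$$

because the differences are nonnegative and sum to at most $1$. Thus $F_k\to0$.

For the upper bound, let $a_s$ be an optimal action at $s$, and put $\chi_k=2\varepsilon_k\|q_k\|$. Then $g(s)\le e_k(s,a_s)+\chi_k$. Condition on $S_1=s$, and define

$$\omega=\mathbb E_{\mu_k}[\beta_1\mathbb 1\{A_1=a_s\}\mid S_1=s]\in[0,1].$$

The $t=1$ term of Eq. (10) is at most $\gamma[(1-\omega)E_k+\chi_k+F_k]$. Each later term is at most

$$\gamma^t\big(\mathbb E_{\mu_k}[\beta_{t-1}\mid S_1=s]\,E_k+\chi_k+F_k\big).$$

Both rules have $\beta_1\le\lambda$, so $\mathbb E_{\mu_k}[\beta_1\mid S_1=s]\le\omega+\lambda(1-m)$. Both also have $\mathbb E_{\mu_k}[\beta_t\mid S_1=s]\le\lambda^t$, since $\beta_t\le\lambda^t\Pi_t$ for Recursive Retrace and $\beta_t\le\lambda^t$ for RBIS. The total coefficient of $E_k$ is therefore at most

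$$\gamma(1-\omega)+\gamma^2\big(\omega+\lambda(1-m)\big)+\sum_{t\ge3}\gamma^t\lambda^{t-1}\le\frac{\gamma}{1-\gamma\lambda}-\gamma^2\lambda m\le1-\gamma^2\lambda m .$$

Using $\|q_k\|\le\|q_*\|+E_k+F_k$, we obtain

$$E_{k+1}\le\big(1-\gamma^2\lambda m+o(1)\big)E_k+o(1).$$

Hence $E_k\to0$. ∎

### A.6 Proof of Proposition 5

Unrolling the recursions gives

$$f^{\rm B}_t=\min_{0\le i\le t}\rho_1\cdots\rho_i,\qquad f^{\rm FB}_t=\min_{0\le i\le j\le t}(\rho_1\cdots\rho_i)(\rho_{j+1}\cdots\rho_t),$$

where empty products equal $1$. Both rules are admissible. Restricting either minimum to $i\ge1$ proves the backward heuristic. Restricting the second to $j\le t-1$ proves the forward heuristic for $f^{\rm FB}$. Multiplication by $\lambda^t$ preserves these inequalities, so Proposition 2 applies. Every product in either minimum is at least $\prod_{i=1}^t\min(1,\rho_i)$, which gives the comparison with Retrace.

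Conversely, let $f$ be admissible and safe at every $\gamma$. By Theorem 1, it satisfies the backward heuristic. Applying that inequality $i$ times and using $f_{t-i}\le1$ gives $f_t\le\rho_1\cdots\rho_i$. Hence $f\le f^{\rm B}$. If $f$ also satisfies the forward heuristic, applying it a further $t-j$ times gives

$$f_t\le(\rho_1\cdots\rho_i)\,f_{j-i}(\rho_{i+1},\dots,\rho_j)\,(\rho_{j+1}\cdots\rho_t).$$

The middle factor is at most $1$, so $f\le f^{\rm FB}$. ∎
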